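# A Direct Proof of the Risk Validity of the $l_1$ Penalty in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Barron bounded the Bhattacharyya risk of $l_1$ penalized likelihood in Gaussian graphical models by the redundancy plus $2\log 2/n$. We give a short, self-contained proof based on one rescaling identity and one exponential moment. It bounds the larger Kullback–Leibler risk, removes the additive term, and needs no assumption on the true covariance beyond invertibility. The printed statement needs two corrections, a factor $1/2$ in the estimator and the power of the largest variance in the multiplier. We show that it is false without them.

## I. Introduction

For likelihoods penalized by codelengths on a countable set, statistical risk is controlled by redundancy and resolvability, an idea going back to Barron and Cover [1]. Barron, Huang, Li and Luo [2] extended this to continuous parameters by comparing the penalty with codelengths on a countable subset. Chatterjee and Barron [3] applied that method to Gaussian graphical models, and their theorem is our subject.

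Let $Z=(x_1,\dots,x_n)$ be an i.i.d. sample from $N(0,\Sigma)$ in $\mathbb R^p$, with $\theta^\star=\Sigma^{-1}$. Write $P_\theta$ for the density of the sample when the inverse covariance is $\theta$, and put
$$S=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad \phi=-\log\det,\qquad v=\max_j\Sigma_{jj},\qquad \ell=\log(4p^2).$$
The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The penalized likelihood estimator is
$$\hat\theta=\operatorname*{argmin}_{\theta\succ0}\Big\{\tfrac12\operatorname{Tr}(S\theta)+\tfrac12\phi(\theta)+\lambda\|\theta\|_1\Big\},\tag{1}$$
and the redundancy is the expectation of
$$R(Z)=\min_{\theta\succ0}\Big\{\frac1n\log\frac{P_{\theta^\star}(Z)}{P_\theta(Z)}+\lambda\|\theta\|_1\Big\}.$$
Let $D$ be the single sample Kullback–Leibler divergence. Let $B$ be the single sample Bhattacharyya divergence, which is $-2\log\int\sqrt{fg}$ for densities $f,g$. Jensen's inequality gives $B\le D$. Theorem II.1 of [3] asserts that
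$$\mathbb E\,B(\theta^\star,\hat\theta)\le \mathbb E\,R(Z)+\frac{2\log2}{n}\qquad\text{for }\lambda\ge2v^2\sqrt{\ell/n},\tag{2}$$
under the margin assumption that $\theta^\star+\Delta\succ0$ whenever $\|\Delta\|_\infty\le\sqrt{2\ell/n}$.

The proof outlined in [3] builds a code on a lattice of matrices and verifies Kraft's inequality. It then rounds $\theta$ randomly to the lattice, expands the likelihood and the divergence to second order, and invokes the general theorem of [2]. We use none of these steps, and we prove
$$\mathbb E\,D(\theta^\star,\hat\theta)\le \mathbb E\,R(Z)\qquad\text{for }\lambda\ge2v\sqrt{\ell/n},\tag{3}$$
without the margin assumption.

**Remark I.1.** The estimator is printed in [3] with $\phi$ in place of $\frac12\phi$. The likelihood displayed there shows that (1) is intended. Also, the derivation of the multiplier in [3] tacitly requires $v\ge1$, and in that range (3) implies (2) with its exact constants. For small $v$ the assertion (2) is false, and (3) is the version that scales correctly with the units of the data. Section III gives the details.

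The closest other result we know is that of Zhuang and Lederer [4]. By Hölder's inequality they obtain $D(\theta^\star,\hat\theta)\le2\lambda\|\theta^\star\|_1$ on the event $\|S-\Sigma\|_\infty\le2\lambda$. This does not give (2). For fixed $p$ and $\lambda$ at the threshold, the probability that this event fails does not tend to zero, while (2) allows a remainder of only $O(1/n)$.

We keep the Hölder step and add a second bound, which measures the error of $S$ in whitened coordinates. It shows that the loss on unusual samples is paid for by the unused part of the penalty on typical ones. Two other ingredients are known. Identity (5) below is the zero duality gap condition of Banerjee, El Ghaoui and d'Aspremont [5]. Treating sample covariances by polarization is standard; see [6], [7]. Everything we use is proved below.

## II. Validity of the $l_1$ Penalty

We need one fact about Gaussian variables. If $\xi,\eta$ are centered and jointly Gaussian with variances at most one, then
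$$\mathbb E\,e^{t(\xi\eta-\mathbb E\xi\eta)}\le e^{2t^2}\qquad\text{for }|t|\le\tfrac14.\tag{4}$$
Indeed, for a standard normal $g$,
$$\log\mathbb E\,e^{t(g^2-1)}=-t-\tfrac12\log(1-2t)\le\frac{t^2}{1-2|t|}\le2t^2.$$
In general, $\xi\eta=(\frac{\xi+\eta}2)^2-(\frac{\xi-\eta}2)^2$. Hence $\xi\eta-\mathbb E\xi\eta=a(g_1^2-1)+b(1-g_2^2)$, where $g_1,g_2$ are standard normal, possibly dependent, $a,b\ge0$, and $a+b=\frac12(\mathbb E\xi^2+\mathbb E\eta^2)\le1$. Convexity of the exponential gives (4).

### A. Gaussian Graphical Models

Assume $\lambda\ge2v\sqrt{\ell/n}$. We prove (3) in three steps.

**Reduction to a trace.** The criterion in (1) is strictly convex. It is at least $\frac12\phi(\theta)+\lambda\operatorname{Tr}\theta$, which diverges when an eigenvalue tends to $0$ or $\infty$. So $\hat\theta$ exists and is unique. Differentiating the criterion along the ray $s\hat\theta$ at $s=1$ gives
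$$\operatorname{Tr}(S\hat\theta)+2\lambda\|\hat\theta\|_1=p.\tag{5}$$
We have
$$2D(\theta^\star,\theta)=\operatorname{Tr}\big(\Sigma(\theta-\theta^\star)\big)+\phi(\theta)-\phi(\theta^\star),$$
and $\frac2n\log(P_{\theta^\star}(Z)/P_\theta(Z))$ is the same expression with $S$ in place of $\Sigma$. The minimum defining $R(Z)$ is attained at $\hat\theta$, so (5) yields
$$2\big[D(\theta^\star,\hat\theta)-R(Z)\big]=\operatorname{Tr}(\Sigma\hat\theta)-p+\operatorname{Tr}\big((S-\Sigma)\theta^\star\big).\tag{6}$$
The last term has mean zero. Put
$$u=\frac{\operatorname{Tr}(\Sigma\hat\theta)}p,\qquad m=\frac{v\|\hat\theta\|_1}p,\qquad \mu=\frac{2\lambda}v .$$
Since $\|\Sigma\|_\infty=v$, and since $\operatorname{Tr}(S\hat\theta)\ge0$ in (5),
$$0\le u\le m\le1/\mu.\tag{7}$$
Thus (6) is integrable. As $D\ge0$ and $R(Z)\le\lambda\|\theta^\star\|_1$, both terms on its left side are integrable too. It therefore suffices to prove $\mathbb Eu\le1$. For $\mu\ge1$ this follows from (7), so assume $\mu<1$.

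**A bound for every sample.** Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and
$$y=\frac1\mu\max\Big\{\frac{\|S-\Sigma\|_\infty}{v},\ \|W-I\|_\infty\Big\}.$$
Then
$$u-1+\mu m=\frac1p\operatorname{Tr}\big((\Sigma-S)\hat\theta\big)\le\mu y\,\min\{m,\,pu\}.\tag{8}$$
The equality is (5), and the bound $\mu ym$ is Hölder's inequality. For the other bound, write the trace as $\operatorname{Tr}((I-W)A)$ with $A=\Sigma^{1/2}\hat\theta\,\Sigma^{1/2}\succ0$. Here $\operatorname{Tr}A=pu$, and $I-W$ has operator norm at most $p\mu y$.

If $y\le1$, then (7) and (8) give $u-1\le\mu(y-1)m\le\mu(y-1)u\le0$. Hence
$$(1+\mu)u\le1+\mu yu\le1+\mu y.$$
If $y>1$, they give $u-1\le\mu(y-1)m\le y-1$. So $u\le y$, and the second bound in (8) gives
$$(1+\mu)u\le u+\mu m\le1+\mu p\,yu\le1+\mu p\,y^2.$$
In both cases,
$$(1+\mu)u\le1+\mu\big(y+p\,y^2\,\mathbf 1_{\{y>1\}}\big).\tag{9}$$

**Taking expectations.** The coordinates of $x_i/\sqrt v$ and of $\Sigma^{-1/2}x_i$ have variances at most one. Counting two matrices, $p^2$ entries and two signs, $n\mu y$ is therefore the maximum of $4p^2$ sums $\pm\sum_{i=1}^n(\xi_i\eta_i-\mathbb E\xi_i\eta_i)$. Each sum has independent terms satisfying (4).

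Put $k=n\mu^2/4$. The condition on $\lambda$ says exactly that $k\ge4\ell$. Bounding the maximum of the exponentials by their sum and using (4) with $t=\pm\mu/4$, we get
$$\mathbb E\,e^{ky}\le4p^2e^{k/2}\le e^{3k/4}.$$
Jensen's inequality gives $\mathbb Ey\le3/4$. Since $k\ge2$, we have $y^2\le e^{k(y-1)}$ for $y>1$, and so
$$\mathbb E\big[p\,y^2\,\mathbf 1_{\{y>1\}}\big]\le p\,e^{-k/4}\le\frac1{4p}\le\frac14 .$$
Now (9) gives $(1+\mu)\mathbb Eu\le1+\mu(\frac34+\frac14)$, that is, $\mathbb Eu\le1$. This proves (3).

Combining (3) with $B\le D$, and bounding an expected minimum by the infimum of the expectations, we have proved the following.

**Theorem II.1.** *Let $n,p\ge1$, let $\Sigma$ be any positive definite matrix, and suppose*
$$\lambda\ge2\max_j\Sigma_{jj}\,\sqrt{\frac{\log(4p^2)}n}.$$
*Then the estimator (1) satisfies*
$$\begin{aligned}
\mathbb E\,B(\theta^\star,\hat\theta)\le\mathbb E\,D(\theta^\star,\hat\theta)
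&\le\mathbb E\min_{\theta\succ0}\Big\{\frac1n\log\frac{P_{\theta^\star}(Z)}{P_\theta(Z)}+\lambda\|\theta\|_1\Big\}\\
&\le\inf_{\theta\succ0}\big\{D(\theta^\star,\theta)+\lambda\|\theta\|_1\big\}.
\end{aligned}$$

**Remark II.1.** This is the chain Risk $\le$ Redundancy $\le$ Resolvability, with Kullback–Leibler loss at both ends and no remainder. In particular the risk is at most $\lambda\|\theta^\star\|_1$.

**Remark II.2.** The lattice inequality of [3] is a sufficient condition for the risk bound, and our proof bypasses it. The discussion of the $l_0$ penalty in [3] is independent of this theorem and is not treated here.

## III. Necessity of the Corrections

This section is not needed for the proof.

Consider first the estimator. With $\phi$ in place of $\frac12\phi$, the minimizer in (1) becomes $2\hat\theta$. Take $p=1$, $\Sigma=1$ and $\lambda=2\sqrt{\ell/n}$, so that the margin assumption holds for large $n$. The printed estimator is $2/(S+2\lambda)$, which tends to $2$ almost surely. By Fatou's lemma its risk has lower limit at least $B(1,2)>0$. The right side of (2) is at most $\lambda+2\log2/n$, which tends to zero.

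Consider next the multiplier. For a lattice of spacing $\delta$ in $p^2$ coordinates, the argument of [3] calls for
$$\lambda\ge v^2\delta+\frac{2\ell}{n\delta}.$$
The choice $\delta=\sqrt{2\ell/n}$ made there turns the right side into $(v^2+1)\sqrt{2\ell/n}$. Replacing $v^2+1$ by $2v^2$ is where $v\ge1$ is required. For every $v$ and $\delta$ the right side is at least $2\sqrt2\,v\sqrt{\ell/n}$. Theorem II.1 therefore covers every multiplier that this condition permits, including those for $v<1$.

The threshold $2v^2\sqrt{\ell/n}$ cannot be valid for all $v$. Fix $n<p$, and take $\Sigma=vI$ with $v\le1$ and $\lambda=2v^2\sqrt{\ell/n}$. The margin assumption holds once $1/v>p\sqrt{2\ell/n}$. For each sample choose a unit vector $w$ with $Sw=0$, and let $\theta=I/v+ww^T/v^2$. Then
$$\operatorname{Tr}\big(S(\theta-\theta^\star)\big)=0,\qquad \phi(\theta)-\phi(\theta^\star)=-\log(1+1/v),\qquad \|\theta\|_1\le2p/v^2.$$
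Hence, for every sample,
$$R(Z)\le-\tfrac12\log(1+1/v)+4p\sqrt{\ell/n}.$$
For small $v$ the right side of (2) is therefore negative, while its left side is nonnegative.
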